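\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Short Rows: A Simple Proof of Fast Attention\\ Beyond Bounded Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating softmax attention directly takes time quadratic in the sequence length $n$. Alman and Song (NeurIPS 2023) approximate it in almost linear time when the entries of the input are bounded. Aliakbarpour, Braverman, Yin, and Zhang (AISTATS 2026) allow independent sub-Gaussian entries instead. Through a support-basis decomposition, they obtain time $O(n^{1+\alpha}d)$ with probability $1-\exp(-\Omega(n^\alpha))$, for some $\alpha<1$.

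We give a self-contained proof of this theorem in about one page. A sub-Gaussian matrix can have many large entries, but with high probability none of its rows has large Euclidean norm. One Taylor polynomial therefore approximates the whole attention matrix. Computing the occasional long row exactly gives the exponentially small failure probability. The same argument works for every $\alpha>0$ and for every variance proxy $o(\log n)$, and its error bound holds on all inputs.
\end{abstract}

\section{Introduction}

Large language models are built from attention layers \cite{vsp17}. Such a layer compares each of $n$ queries with each of $n$ keys in dimension $d\ll n$, at a cost of $O(n^2d)$ operations. For long inputs one would like to approximate its output without making all these comparisons. Aliakbarpour, Braverman, Yin, and Zhang \cite{abyz26} observed that the query and key entries of trained models look sub-Gaussian, and their main theorem gives a sub-quadratic algorithm under that hypothesis. This paper proves that theorem by a shorter route.

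\paragraph{Organization} Section~\ref{sub:setup} states the problem and the earlier results. Section~\ref{sub:results} states ours.

\subsection{Problem Setup and Prior Approaches}\label{sub:setup}

\begin{definition}[Approximate attention]\label{def:att}
For $Q,K,V\in\R^{n\times d}$, put $A:=\exp(QK^\top/d)$, with $\exp$ taken entrywise, and $D:=\diag(A\one_n)$. A matrix $P\in\R^{n\times d}$ is an \emph{$\epsilon$-approximation} if
\[
\|P-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty,
\]
where $\|\cdot\|_\infty$ is the largest absolute value of an entry.
\end{definition}

\begin{definition}[Sub-Gaussian matrix]\label{def:subg}
A random matrix is \emph{$\sigma$-sub-Gaussian} if its entries are independent and each entry $X$ satisfies $\Pr[|X|\ge u]\le2\exp(-u^2/\sigma^2)$ for all $u\ge0$. The entries need not be centered or identically distributed.
\end{definition}

The following results concern the \emph{standard regime}, in which $d=O(\log n)$ and $\epsilon\ge1/\poly(n)$.
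\begin{itemize}
\item \textbf{Upper bound of \cite{as23}:} when all entries have magnitude $o(\sqrt{\log n})$, an $\epsilon$-approximation can be computed in $n^{1+o(1)}$ time.
\item \textbf{Lower bound of \cite{as23}:} assume the Strong Exponential Time Hypothesis (SETH). For each $\eta>0$, there are parameters in this regime, with entries of magnitude $O(\sqrt{\log n})$, for which $O(n^{2-\eta})$ time is impossible.
\item \textbf{Main theorem of \cite{abyz26}} (Theorems 1.3 and D.4 there): suppose that $Q$ and $K$ are sub-Gaussian with constant parameters $\sigma_Q$ and $\sigma_K$. Then, for some $\alpha\in(0,1)$, an $\epsilon$-approximation is computed in $O(n^{1+\alpha}d)$ time with probability $1-\exp(-\Omega(n^\alpha))$.
\end{itemize}
In \cite{abyz26}, the condition $d=O(\log n)$ appears in the proof (see Lemma D.3 there) rather than in the statement.

That proof splits $Q$ and $K$ entry by entry at a threshold $T=\sqrt{c\log n}$, with $c\in(0,1)$. It then regroups $QK^\top$ into two matrices with disjoint supports, called a support basis. It passes through ten intermediate statements, and it also imports the low-rank lemmas of \cite{as23}, which rest on the optimal-degree polynomials of Aggarwal and Alman \cite{aa22}. This leads to our question:
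\begin{center}
\emph{How much of this machinery does sub-Gaussian attention require?}
\end{center}

\subsection{Our Results}\label{sub:results}

\paragraph{Contribution 1---A Short, Self-Contained Proof}
We prove the following theorem from Markov's inequality, the exponential series, and the multinomial theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
In the standard regime, let $Q$ and $K$ be $\sigma$-sub-Gaussian with $\sigma^2=o(\log n)$, and let $V$ be arbitrary. The deterministic Algorithm~\ref{alg:main} always returns an $\epsilon$-approximation. For every fixed $\alpha\in(0,1)$, it runs in $O(n^{1+\alpha}d)$ time with probability at least $1-n^{-n^\alpha}$. With probability at least $1-1/n$, it runs in $n^{1+o(1)}$ time.
\end{theorem}

The guarantee of \cite{abyz26} is the case $\sigma=\max\{\sigma_Q,\sigma_K\}=O(1)$. We allow $Q$, $K$, and $V$ to depend on one another.

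\paragraph{Contribution 2---The Sharp Range of Variances}
A fixed matrix with entries in $[-B,B]$ is $\sigma$-sub-Gaussian for $\sigma^2=B^2/\log2$. Hence Theorem~\ref{thm:informal} also contains the upper bound of \cite{as23}. By the lower bound of \cite{as23}, the condition $\sigma^2=o(\log n)$ cannot be relaxed to $\sigma^2=O(\log n)$ under SETH.

\paragraph{Contribution 3---The Statement as Printed}
Theorem D.4 of \cite{abyz26} names a particular algorithm and does not restrict $d$. Two short supplements cover these readings. Corollary~\ref{cor:basis} proves the guarantee for that algorithm, at every $c\in(0,1)$, with its low-rank subroutine supplied by our construction. Corollary~\ref{cor:dim} proves the guarantee for fixed $\epsilon$ and all $d\le n$. Neither is used in the proof of Theorem~\ref{thm:informal}.

\paragraph{Notation.}
The rows of $Q$ and $K$ are $q_1,\dots,q_n$ and $k_1,\dots,k_n$. For $\beta\in\mathbb{Z}_{\ge0}^d$ and $x\in\R^d$, we write $|\beta|:=\sum_l\beta_l$, $\beta!:=\prod_l\beta_l!$, and $x^\beta:=\prod_lx_l^{\beta_l}$. Logarithms are natural, and $\one$ denotes an all-ones vector or matrix. Running times count operations on real numbers, including evaluations of $\exp$.

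\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and the origin of our ingredients. Section~\ref{sec:overview} explains the idea and gives the algorithm. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Polynomial Methods}
Cotter, Keshet, and Srebro \cite{cks11} describe the Taylor features that we use, including their number $\binom{d+g}{d}$ at degree $g$. Duman Keles, Wijewardena, and Hegde \cite{dwh23} apply Taylor series to attention. The plan of approximating $A$ by a low-rank matrix with entrywise relative error, and then normalizing, is due to Alman and Song \cite{as23}. Haverbeck et al.\ \cite{hap26} extend the lower bound of \cite{as23} to constant error.

\paragraph{Guarantees in Terms of Row Norms}
Apart from \cite{abyz26}, the closest work is WildCat, by Schr\"oder and Mackey \cite{sm26}. They bound the expected error of a Nystr\"om approximation in terms of the largest Euclidean row norms. Their analysis combines Taylor degree and rank estimates with a guarantee for randomly pivoted Cholesky factorization. Our Lemma~\ref{lem:taylor} is an elementary variant of those degree and rank estimates, applied directly to $A$. A bound on the largest row norm does not by itself give the probability in \cite{abyz26}, because a Gaussian row exceeds any given polylogarithmic length with probability $\exp(-n^{o(1)})$.

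\paragraph{Other Ingredients}
We take from \cite{abyz26} the idea of computing exceptional interactions exactly. Sums of sparse and low-rank matrices were used earlier in Scatterbrain \cite{cdw21}. The exponential-moment bound for the norm of a sub-Gaussian vector is textbook material \cite{v18}. The uniform sampling in Appendix~\ref{app:dim} is also standard; see \cite[Lemma 1]{cfi26} for a recent analysis. Our contribution is to threshold row norms instead of entries, which lets these elementary tools prove the whole theorem.

\section{Technique Overview}\label{sec:overview}

Section~\ref{sub:entry} explains what an entrywise threshold costs. Section~\ref{sub:row} describes its replacement.

\subsection{Limitations of an Entrywise Threshold}\label{sub:entry}

A standard Gaussian exceeds $\sqrt{c\log n}$ with probability $n^{-c/2-o(1)}$. For $c<1$, we therefore expect more than $\sqrt n$ rows to contain a large entry. The exact part of the computation is then polynomially larger than the input, even on typical inputs. Moreover, cutting a row into two pieces creates cross terms in $QK^\top$, and the support basis is needed to separate them.

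Yet a polynomial approximation only needs $\langle q_i,k_j\rangle/d$ to be small. By Cauchy--Schwarz, it is enough to control the Euclidean norms of the rows. Squared norms as large as $o(\log^2n)$ turn out to be harmless. For constant $\sigma$, with high probability all squared norms are $O(\log n)$, including those of the rows that contain large entries.

\subsection{A Row-Norm Threshold}\label{sub:row}

\paragraph{Divide: Long and Short Rows}
Set
\begin{equation}\label{eq:params}
L:=4\sigma^2(d+\log n),\qquad t:=2+\frac{\log n}{\sigma^2},\qquad
g:=\left\lceil\frac{2tL/d+\log(3/\epsilon)}{\log t}\right\rceil .
\end{equation}
Call $x\in\R^d$ \emph{short} if $\|x\|_2^2\le L$, and \emph{long} otherwise. With probability at least $1-1/n$, neither $Q$ nor $K$ has a long row, so nothing needs to be divided. Each further long row costs another factor $1/n$ in probability.

\paragraph{Conquer: One Taylor Polynomial}
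On a pair of short rows, the degree-$g$ Taylor polynomial of $\exp$ has relative error at most $\epsilon/3$. It expands into $r:=\binom{d+g}{d}$ monomials, one for each $\beta$ with $|\beta|\le g$. The inequality $r\le e^{2\sqrt{dg}}$ gives $r=n^{o(1)}$, with no case distinction on $d$. Pairs involving a long row are evaluated directly.

\begin{algorithm}[ht]
\caption{Attention from short rows}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ShortRowAttention}{$Q,K,V,\epsilon,\sigma$}
\State Compute $L$ and $g$ from Eq.~\eqref{eq:params}, and mark the long rows of $Q$ and $K$.
\State For $|\beta|\le g$, set $(U_1)_{i,\beta}\gets q_i^\beta/(\beta!\,d^{|\beta|})$ and $(U_2)_{j,\beta}\gets k_j^\beta$, using $0$ for marked rows.
\State Set $E_{i,j}\gets A_{i,j}$ whenever $q_i$ or $k_j$ is marked. \Comment{$E$ is zero elsewhere}
\State $[\,C,\ w\,]\gets U_1\big(U_2^\top[\,V,\ \one_n\,]\big)+E\,[\,V,\ \one_n\,]$ \label{line:mult}
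\State \Return $P:=\diag(w)^{-1}C$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm only needs an upper bound on $\sigma$. If $\sigma$ is an unknown constant, one can run it with $(\log n)^{1/4}$.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:main} is the entire proof of the main theorem. Appendices~\ref{app:basis} and~\ref{app:dim} contain the two supplements.

\section{Attention Approximation via Short Rows}\label{app:main}

Throughout, $n\ge2$, $\epsilon\in(0,1)$, and $\sigma>0$. Let $h$ be the larger of the numbers of marked rows in $Q$ and in $K$. We bound $h$ in Appendix~\ref{sub:long}, treat the short rows in Appendix~\ref{sub:taylor}, and conclude in Appendix~\ref{sub:main}.

\subsection{The Number of Long Rows}\label{sub:long}

\begin{lemma}\label{lem:long}
If $Q$ and $K$ are $\sigma$-sub-Gaussian, then each row is long with probability at most $1/(2n^2)$, and $\Pr[h\ge m]\le n^{-m}$ for every integer $m\ge1$.
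\end{lemma}

\begin{proof}
By Definition~\ref{def:subg}, each entry $X$ satisfies
\[
\E\big[e^{X^2/(2\sigma^2)}\big]=1+\int_1^\infty\Pr\big[X^2>2\sigma^2\log u\big]\,\mathrm{d}u\le1+\int_1^\infty\frac{2}{u^2}\,\mathrm{d}u=3 .
\]
Hence each row $x$ satisfies
\[
\Pr\big[\|x\|_2^2>L\big]\le3^de^{-L/(2\sigma^2)}=(3/e^2)^d\,n^{-2}\le\frac1{2n^2},
\]
where the first step is Markov's inequality together with independence of the entries. The rows of each matrix are independent. A union bound over the two matrices and all sets of $m$ rows gives $\Pr[h\ge m]\le2n^m(2n^2)^{-m}\le n^{-m}$.
\end{proof}

\subsection{Low-Rank Approximation on Short Rows}\label{sub:taylor}

\begin{lemma}\label{lem:taylor}
With the parameters of Eq.~\eqref{eq:params}, the following hold.
\begin{itemize}
\item \textbf{Part 1.} If $q$ and $k$ are short and $x:=\langle q,k\rangle/d$, then
\[
\bigg|\,e^x-\sum_{|\beta|\le g}\frac{q^\beta k^\beta}{\beta!\,d^{|\beta|}}\bigg|\le\frac\epsilon3\,e^x .
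\]
\item \textbf{Part 2.} In the standard regime, if $\sigma^2=o(\log n)$, then $r=\binom{d+g}{d}=n^{o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Proof of Part 1.}
By the multinomial theorem, the sum equals $\sum_{j\le g}x^j/j!$. By Cauchy--Schwarz, $|x|\le R:=L/d$. So the left side is at most
\[
\sum_{j>g}\frac{R^j}{j!}\le t^{-g}e^{tR}\le t^{-g}e^{2tR}e^x\le\frac\epsilon3\,e^x,
\]
where the first step uses $t^{j-g}\ge1$, the second uses $x\ge-tR$, and the last uses the definition of $g$.

\textbf{Proof of Part 2.}
For $\lambda:=\sqrt{d/g}$, the binomial theorem gives $r\lambda^d\le(1+\lambda)^{d+g}$. Thus
\[
r\le(1+\lambda)^g(1+1/\lambda)^d\le e^{\lambda g+d/\lambda}=e^{2\sqrt{dg}} .
\]
Since $\sigma^2=o(\log n)$, we have $t\to\infty$ and $tL=4(2\sigma^2+\log n)(d+\log n)=O(\log^2n)$. Therefore
\[
dg\le d+\frac{2tL+d\log(3/\epsilon)}{\log t}=o(\log^2n),
\]
and $r=e^{o(\log n)}$.
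\end{proof}

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Main theorem]\label{thm:main}
For all $Q,K,V\in\R^{n\times d}$, Algorithm~\ref{alg:main} returns an $\epsilon$-approximation in $O(nd(r+h))$ time.

Suppose also that $d=O(\log n)$, $\epsilon\ge1/\poly(n)$, and $Q,K$ are $\sigma$-sub-Gaussian with $\sigma^2=o(\log n)$. Then, for every fixed $\alpha\in(0,1)$, the time is $O(n^{1+\alpha}d)$ with probability at least $1-n^{-n^\alpha}$. It is $n^{1+o(1)}$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
\textbf{Proof of correctness.}
The output is $P=\diag(\wt A\one_n)^{-1}\wt AV$, where $\wt A:=U_1U_2^\top+E$. If $q_i$ or $k_j$ is marked, then $\wt A_{i,j}=A_{i,j}$. Otherwise Part 1 of Lemma~\ref{lem:taylor} applies. In both cases $|\wt A_{i,j}-A_{i,j}|\le(\epsilon/3)A_{i,j}$.

Fix a position $(i,l)$ and let $y:=(D^{-1}AV)_{i,l}$. This is a weighted average of the $V_{j,l}$, so $|y|\le\|V\|_\infty$ and $\sum_jA_{i,j}(V_{j,l}-y)=0$. Consequently,
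\begin{equation}\label{eq:norm}
P_{i,l}-y=\frac{\sum_j(\wt A_{i,j}-A_{i,j})(V_{j,l}-y)}{\sum_j\wt A_{i,j}} .
\end{equation}
The absolute value of the right side is at most $\frac{2\epsilon/3}{1-\epsilon/3}\|V\|_\infty\le\epsilon\|V\|_\infty$.

\textbf{Proof of the running time.}
Marking takes $O(nd)$ time. Each feature with $\beta\ne0$ is obtained from one of lower degree in $O(1)$ operations. The matrix $E$ has at most $2nh$ nonzero entries, each computed in $O(d)$ time. Together with the products in Line~\ref{line:mult}, the total is $O(nd(r+h))$.

Under the additional hypotheses, $r=n^{o(1)}$ by Part 2 of Lemma~\ref{lem:taylor}. The two probability bounds are Lemma~\ref{lem:long} with $m=\lceil n^\alpha\rceil$ and with $m=1$.
\end{proof}

\section{The Support-Basis Algorithm at Every Threshold}\label{app:basis}

We recall Algorithm 1 of \cite{abyz26}. Form $Q^{(s)}$ and $K^{(s)}$ by zeroing the entries of magnitude above $T$. Let $A^{(L)}$ agree with $QK^\top$ wherever $QK^\top$ differs from $Q^{(s)}(K^{(s)})^\top$, and vanish elsewhere. Put
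\[
A^{(s)}:=QK^\top-A^{(L)},\qquad F:=\exp(A^{(L)}/d)-\one_{n\times n}.
\]
The algorithm asks a subroutine \textsc{Polynomial} for factors with $W_1W_2^\top\approx\exp(A^{(s)}/d)$. It then computes attention with $W_1W_2^\top+F$ in place of $A$.

This subroutine has to be specified. The factors in \cite[Lemma B.11]{abyz26} approximate $\exp(Q^{(s)}(K^{(s)})^\top/d)$, which in general is a different matrix, and they are constructed for $T=o(\sqrt{\log n})$. Our factors fill the role for $T=\sqrt{c\log n}$.

\begin{corollary}\label{cor:basis}
In the standard regime, let $Q,K$ be $\sigma$-sub-Gaussian for a constant $\sigma$. Fix $c,\alpha\in(0,1)$ with $\alpha>1-c/\sigma^2$, and let $T=\sqrt{c\log n}$. Then \textsc{Polynomial} can be implemented so that the algorithm above always returns an $\epsilon$-approximation, and takes $O(n^{1+\alpha}d)$ time with probability $1-\exp(-\Omega(n^\alpha))$.
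\end{corollary}

\begin{proof}
\textbf{Proof of correctness.}
The first assertion of Theorem~\ref{thm:main} uses only that unmarked rows are short. So we may also mark every row with an entry of magnitude above $T$.

Then $F$ vanishes on pairs of unmarked rows. Thus $E-F$ is supported on at most $h$ rows and $h$ columns, and is a sum of at most $2h$ explicit outer products. Append these to $U_1,U_2$ to get $W_1W_2^\top=\wt A-F$. At each position $A^{(s)}$ or $A^{(L)}$ is zero, so $\exp(A^{(s)}/d)=A-F$. Our factors match this matrix on marked rows and columns, and have relative error at most $\epsilon/3$ elsewhere. Since $W_1W_2^\top+F=\wt A$, the output is an $\epsilon$-approximation.

\textbf{Proof of the running time.}
The time is again $O(nd(r+h))$. A row is now marked with probability at most $p:=n^{-2}+2dn^{-c/\sigma^2}$, and $np=o(n^\alpha)$. For $m=\lceil n^\alpha\rceil$ and large $n$,
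\[
\Pr[h\ge m]\le2\binom nmp^m\le2(enp/m)^m\le2e^{-m}.\qedhere
\]
\end{proof}

\section{Fixed Accuracy in Any Dimension}\label{app:dim}

Lemma~\ref{lem:long} does not restrict $d$. For large $d$ and fixed $\epsilon$, we keep the marking and replace the polynomial by a sample of keys. We use Hoeffding's inequality \cite{h63}: the average of $s$ independent copies of a variable in $[-b,b]$ deviates from its mean by more than $\gamma b$ with probability at most $2e^{-s\gamma^2/2}$.

\begin{lemma}\label{lem:sample}
Fix $Q,K,V$ with at most $h$ marked rows in each of $Q$ and $K$. Suppose $|\langle q_i,k_j\rangle|/d\le R$ whenever both rows are unmarked. For all $\gamma>0$ and integers $s\ge1$, a $2\gamma e^{2R}$-approximation can be computed in $O(nd(s+h))$ time, with failure probability at most $2nde^{-s\gamma^2/2}$.
\end{lemma}

\begin{proof}
Let $J$ index the unmarked keys. If $J$ is empty, compute exactly. Otherwise draw $s$ independent uniform samples from $J$, and let $N_j$ count the draws of $j$. Put $\wt A_{i,j}:=A_{i,j}N_j|J|/s$ when both rows are unmarked, and $\wt A_{i,j}:=A_{i,j}$ otherwise. Return $\diag(\wt A\one_n)^{-1}\wt AV$. The time bound holds because $\wt A$ has at most $n(s+2h)$ nonzero entries.

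Marked queries are answered exactly. For an unmarked query, the denominator in Eq.~\eqref{eq:norm} is at least $|J|e^{-R}$. The numerator is $|J|$ times the deviation of the sample average of $A_{i,j}(V_{j,l}-y)$ from its mean over $J$. These terms have magnitude at most $b:=2e^R\|V\|_\infty$. Apply Hoeffding's inequality and a union bound over the $nd$ positions.
\end{proof}

\begin{corollary}\label{cor:dim}
Fix $\sigma>0$ and $\epsilon,\alpha\in(0,1)$. For all $d\le n$ and $\sigma$-sub-Gaussian $Q,K$, an $\epsilon$-approximation can be computed in $O(n^{1+\alpha}d)$ time with probability $1-\exp(-\Omega(n^\alpha))$.
\end{corollary}

\begin{proof}
For $d\le\log n$, use Theorem~\ref{thm:main}. Otherwise $L/d\le8\sigma^2$. Mark the long rows, and apply Lemmas~\ref{lem:long} and~\ref{lem:sample} with $R=8\sigma^2$, $\gamma=\epsilon e^{-2R}/2$, and $m=s=\lceil n^\alpha\rceil$.
\end{proof}

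Lemma~\ref{lem:sample} also gives the distribution-free guarantee in the form stated in \cite[Theorem 1.4]{abyz26}. That guarantee is an $O(\epsilon e^{3B^2})$-approximation with probability $1-\delta$, where $B:=\max\{\|Q\|_\infty,\|K\|_\infty\}$. Mark no rows, and take $R=B^2$, $\gamma=\epsilon/2$, and $s=\lceil8\epsilon^{-2}\log(2nd/\delta)\rceil$. The result is an $\epsilon e^{2B^2}$-approximation in $O(nd\,\epsilon^{-2}\log(nd/\delta))$ time.

\begin{thebibliography}{CDW+21}

\bibitem[AA22]{aa22} A.~Aggarwal and J.~Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. In \emph{CCC}, 2022.

\bibitem[ABYZ26]{abyz26} M.~Aliakbarpour, V.~Braverman, J.~Yin, and H.~Zhang. Support basis: Fast attention beyond bounded entries. In \emph{AISTATS}, PMLR 300:325--333, 2026. Statement numbers refer to arXiv:2510.01643.

\bibitem[AS23]{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. In \emph{NeurIPS}, 2023. arXiv:2302.13214.

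\bibitem[CDW+21]{cdw21} B.~Chen, T.~Dao, E.~Winsor, Z.~Song, A.~Rudra, and C.~R\'e. Scatterbrain: Unifying sparse and low-rank attention. In \emph{NeurIPS}, 2021.

\bibitem[CFI+26]{cfi26} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, and B.~Prokhorov. Attention under bounded key--query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020, 2026.

\bibitem[CKS11]{cks11} A.~Cotter, J.~Keshet, and N.~Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

\bibitem[DWH23]{dwh23} F.~Duman Keles, P.~M.~Wijewardena, and C.~Hegde. On the computational complexity of self-attention. In \emph{ALT}, PMLR 201:597--619, 2023.

\bibitem[HAP+26]{hap26} L.~Haverbeck, C.~Amo Alonso, A.~F.~Posada-Moreno, S.~Trimpe, and M.~Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

\bibitem[Hoe63]{h63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

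\bibitem[SM26]{sm26} T.~Schr\"oder and L.~Mackey. WildCat: Near-linear attention in theory and practice. In \emph{ICML}, 2026. arXiv:2602.10056.

\bibitem[Ver18]{v18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[VSP+17]{vsp17} A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N.~Gomez, {\L}.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.

\end{thebibliography}
\end{document}
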